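\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The limits of the Fitzpatrick method for scalar nondegenerate stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a scalar equation $dX=F(X)dt+G(X)dB$, strongly solvable from every point, where $F$ is bounded with one-sided limits and $G$ is continuous and lies between two positive constants. We ask when its solutions are the zeros of a convex action with a nonnegative deterministic Lagrangian. We prove that this forces $G\in H^1_{loc}$ and an inequality of Zygmund type for $F$. The same conditions, imposed uniformly on the line, are sufficient, so for periodic coefficients the answer is exact. The class obtained contains equations with nowhere differentiable drift, which are far from monotone. It excludes well-posed equations such as $dX=\sgn(X)dt+dB$.
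\end{abstract}

\section{Preliminaries. Notations}

R\u{a}\c{s}canu \& Rotenstein \cite[Section 3.1]{RR} identified the solution of
\[
dX_t+\partial\varphi(X_t)(dt)\ni F(X_t)dt+G(X_t)dB_t
\]
with the zero of a nonnegative convex functional on It\^{o} processes. Besides continuity and linear growth, they assume the monotonicity condition
\begin{equation}
2\langle x-u,F(x)-F(u)\rangle+|G(x)-G(u)|^2\le C|x-u|^2 \label{mon}
\end{equation}
with $C=0$. An exponential weight in time allows any $C$. Well-posedness requires much less: in dimension one, a bounded measurable drift and a bounded nondegenerate $1/2$-H\"{o}lder diffusion coefficient suffice (Zvonkin \cite{Z}, Yamada \& Watanabe \cite{YW}). We determine how much of this gap can be closed by a better choice of the convex functional.

For scalar equations with bounded coefficients and nondegenerate noise (hypothesis $(\mathbf H)$ below), the answer is given by two conditions:
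\begin{itemize}
\item[$(\mathbf C_G)$] $G\in H^1_{loc}(\R)$;
\item[$(\mathbf C_F)$] there is a nondecreasing right-continuous $m:\R\to\R$ such that, whenever $|x-u|<1$,
\[
(x-u)\big(F(x)+F(u)\big)-2\int_u^xF(s)ds\le\int_u^x\big(m(s)-m(u)\big)ds .
\]
\end{itemize}
We say that they hold \emph{uniformly} if $\int_a^{a+1}|G'|^2$ and $m(a+1)-m(a)$ are bounded in $a\in\R$.

Our main result is a lower bound (Theorem \ref{nec}). If the equation is strongly solvable from every point and one of the two conditions fails, then it has no convex action in the sense of Definition \ref{def}. The Lagrangian is allowed to be merely Borel, to depend on time and to take the value $+\infty$. Conversely, if both conditions hold uniformly, we construct a continuous convex action (Theorem \ref{suf}). For periodic coefficients the two results give an equivalence. For example, let
\begin{equation}
F(x)=\sum_{n\ge1}a_n\cos(4^nx),\qquad G(x)=b_0+\sum_{n\ge1}b_n\cos(4^nx), \label{lac}
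\end{equation}
with $\sum|a_n|<\infty$ and $\sum_{n\ge1}|b_n|<b_0$. Condition (\ref{mon}) holds exactly when $(4^na_n)$ and $(4^nb_n)$ are both in $\ell^1$. A convex variational principle exists exactly when
\[
(4^na_n)\in\ell^\infty\quad\text{and}\quad(4^nb_n)\in\ell^2 .
\]

Principles of this kind go back to Br\'{e}zis \& Ekeland \cite{BE} and Nayroles \cite{N}, and the representation of a monotone operator by a convex function is due to Fitzpatrick \cite{F}. Stochastic versions were developed by Krylov \cite{K}, Gy\"{o}ngy \& Mart\'{\i}nez \cite{GM} and, after \cite{RR}, by Barbu \& R\"{o}ckner \cite{BR} and Boroushaki \& Ghoussoub \cite{BG}. Scarpa \& Stefanelli \cite{SS} use convex functionals whose minimizers approximate the solution. Convexity in these works rests on a monotonicity hypothesis. We know of no earlier necessary condition on the coefficients, and of no convex action for the rough coefficients treated here. Deterministic integrals that are convex although their integrand is not were studied by Dacorogna \cite{D}.

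Several tools are borrowed. The distance associated with a convex function is Bregman's \cite{B}; it is combined with the Br\'{e}zis--Ekeland principle, for mirror descent, in \cite{TRRB}. The function $V$ of Section 3 adapts the available storage of Willems \cite{W}. Maximal functions replace Lipschitz constants as in Crippa \& De Lellis \cite{CD}.

Convexity always refers to the linear structure of the unknown $X$, which a nonlinear substitution such as Zvonkin's would change. We do not treat random Lagrangians, reflecting boundaries or backward equations.

The rest of this section fixes the framework. Section 2 contains the construction and Section 3 the lower bound. Section 4 gives the characterization and examples.

\subsection{Stochastic framework}

Let $B$ be a real Brownian motion with its augmented natural filtration, and fix $T>0$. Let $\Lambda^2$ be the space of progressively measurable processes in $L^2(\Omega\times(0,T))$. Denote by $\mathbb L\cong\R\times\Lambda^2\times\Lambda^2$ the space of It\^{o} processes
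\[
X_t=X_0+\int_0^tv_rdr+\int_0^tg_rdB_r ,
\]
and put $Z_t=(X_t,v_t,g_t)$. Throughout the paper we assume that, for some $M\ge1$,
\[
(\mathbf H):\quad\left\{
\begin{array}{rl}
(i)&F:\R\to[-M,M]\text{ is right-continuous and has left limits,}\\
(ii)&G:\R\to[1/M,M]\text{ is continuous.}
\end{array}\right.
\]
Let $\mathbf F(x)$ be the closed interval with endpoints $F(x-)$ and $F(x+)$. We study
\begin{equation}
dX_t\in\mathbf F(X_t)dt+G(X_t)dB_t . \label{sde}
\end{equation}
This covers $\mathbf F=F_0-\partial\varphi$ with $F_0$ bounded continuous and $\varphi$ convex Lipschitz. Set
\[
\Gamma=\{(x,v,G(x)):x\in\R,\ v\in\mathbf F(x)\},\qquad z_x=(x,F(x),G(x)).
\]
The set $\Gamma$ is closed. A \emph{solution} is a process $X\in\mathbb L$ with $Z_t\in\Gamma$, $d\mathbb P\otimes dt$-a.e.

\begin{definition}\label{def}
A \emph{Lagrangian} for (\ref{sde}) is a Borel function $L:[0,T]\times\R^3\to[0,+\infty]$ such that $L(t,z)=0$ if and only if $z\in\Gamma$. Put
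\[
I_s^\tau(X)=\E\int_0^\tau L(s+t,Z_t)dt,\qquad I_s=I_s^{T-s}.
\]
We say that $L$ defines a \emph{convex action} if there is a locally bounded function $\ell:(0,T)\times\R\to\R$ such that, for every initial time $s\in(0,T)$,
\[
\hat J_s(X)=\ell(s,X_0)+I_s(X)
\]
is convex on $\mathbb L$. The equation \emph{admits a convex variational principle} if it has a solution from every initial point and a convex action.
\end{definition}

\begin{remark}\label{fixed}
The definition includes the following simpler situation: $L$ is a locally bounded Lagrangian and $I_0$ is convex on $\{X\in\mathbb L:X_0=\xi\}$ for a single $\xi\in\R$. Indeed, join $\xi$ to $X_0$ by a straight line during $[0,s]$, and then follow $X$, driven by $B_{s+\cdot}-B_s$. This operation is affine in $X$, so one can take
\[
\ell(s,x)=\int_0^sL\Big(t,\ \xi+\frac ts(x-\xi),\ \frac{x-\xi}s,\ 0\Big)dt .
\]
\end{remark}

\subsection{On Bregman distances}

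For a function $f$ on a vector space we write
\begin{gather*}
\delta_h^2f(x)=f(x+h)+f(x-h)-2f(x),\\
[f]_\theta(x,y)=(1-\theta)f(x)+\theta f(y)-f((1-\theta)x+\theta y).
\end{gather*}
For $x,u\in\R$, let $I(x,u)$ be the interval between them and $\osc(x,u)$ the oscillation of $G$ on it. For a locally integrable function $\gamma$, set
\[
D[\gamma](x,u)=\int_u^x(\gamma(s)-\gamma(u))ds .
\]
Thus $D[\psi']$ is the Bregman distance of $\psi$. If $\gamma$ is nondecreasing and continuous at $u$, then
\begin{equation}
D[\gamma](x,u)=\int_{I(x,u)}|x-s|\,d\gamma(s). \label{Dm}
\end{equation}
Let $\mathcal T(x,u)$ be the left-hand side in $(\mathbf C_F)$, so that this condition reads $\mathcal T\le D[m]$. We have
\begin{equation}
\mathcal T(x,u)=-\mathcal T(u,x)=(x-u)(F(x)-F(u))-D[2F](x,u). \label{TD}
\end{equation}

With a convex function $\psi$ we associate $w=\psi''$ and the expression in It\^{o}'s formula,
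\[
N(x,v,g)=\psi'(x)v+\tfrac12w(x)g^2 .
\]
If $\psi\in C^2$ and $w$ is differentiable at $u$, put $\mathcal R(z,u)=N(z)-N(z_u)-\langle\nabla N(z_u),z-z_u\rangle$. Explicitly, for $z=(x,v,g)$,
\begin{equation}
\begin{split}
\mathcal R(z,u)={}&(\psi'(x)-\psi'(u))v-w(u)(x-u)F(u)+\tfrac12w(u)|g-G(u)|^2\\
&+\tfrac12\big[(w(x)-w(u))g^2-w'(u)(x-u)G(u)^2\big].
\end{split}\label{R}
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{exp}
$(a)$ Suppose that, on an open interval $J$, the function $w$ is Lipschitz and lies between two positive constants. Put $\beta=G^2w'/(2w)$. If $x,u\in J$, $h=x-u\in(-1,1)$ and $w'(u)$ exists, then
\[
\Big|\frac{\mathcal R(z_x,u)}{w(u)}-\mathcal T(x,u)-\tfrac12|G(x)-G(u)|^2-D[\beta+2F](x,u)\Big|\le C\big(h^2+|h|\osc(x,u)\big).
\]
$(b)$ If $G\in H^1_{loc}(\R)$, there is a continuous nondecreasing function $q$ such that
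\[
\osc(x,u)^2\le D[q](x,u)\quad\text{for }|x-u|<1,\qquad q(a+1)-q(a)\le C\int_{a-1}^{a+2}|G'|^2 .
\]
\end{lemma}

\begin{proof}
$(a)$ Divide (\ref{R}), with $z=z_x$, by $w(u)$. The first two terms give $h(F(x)-F(u))+O(h^2)$. The second line gives
\[
\int_u^x\frac{w'(s)G(x)^2}{2w(u)}ds-h\beta(u),
\]
where the integrand is $\beta(s)+O(|h|+\osc(x,u))$. Now use (\ref{TD}).

$(b)$ Let $\mathcal M\gamma(s)$ be the supremum of the averages of $|\gamma|$ over intervals of length at most $1$ containing $s$. For $s\in I(x,u)$ we have $\osc(x,u)\le|x-u|\,\mathcal MG'(s)$. Hence
\[
\osc(x,u)^2\le2\int_{I(x,u)}|x-s|\,(\mathcal MG'(s))^2ds .
\]
Take $q'=2(\mathcal MG')^2$ and apply (\ref{Dm}) and the Hardy--Littlewood inequality in $L^2$.
\end{proof}

\section{Fitzpatrick function approach without monotonicity}

\subsection{The choice of the energy}

For $\psi(x)=x^2/2$, formula (\ref{R}) reduces to $(x-u)(v-F(u))+\frac12|g-G(u)|^2$. This is the expression maximized in \cite{RR} when $\varphi=0$, and it is nonpositive on $\Gamma$ precisely under (\ref{mon}) with $C=0$. We shall instead choose $\psi$ so that the second line of (\ref{R}), which comes from the noise, compensates for the lack of monotonicity.

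\begin{proposition}\label{energy}
Let $(\mathbf C_F)$ and $(\mathbf C_G)$ hold uniformly. There exist $\psi\in C^2(\R)$, with $w$ Lipschitz and $c\le w\le1$, a number $\lambda>0$ and a set $U\subset\R$ of full measure such that
\begin{equation}
\mathcal R(z,u)\le\lambda D[\psi'](x,u),\qquad\forall z=(x,v,g)\in\Gamma,\ \forall u\in U. \label{bm}
\end{equation}
\end{proposition}

\begin{proof}
Write $\bar\gamma(x)=\int_0^1\gamma(x+s)ds$. Let $m_1=m+q$, with $q$ from Lemma \ref{exp}$(b)$. Then $\mathcal T+\osc^2\le D[m_1]$ for $|x-u|<1$. By uniformity, $\bar m_1$ is Lipschitz and $\bar m_1-m_1$ is bounded. Therefore
\[
b=2(\bar m_1-m_1-2F)/G^2
\]
is bounded, $\bar b$ is bounded and Lipschitz, and $|\int_0^x(b-\bar b)|\le\|b\|_\infty$. Define
\[
w(x)=\exp\Big(\int_0^x(b-\bar b)-\|b\|_\infty\Big),
\]
and let $U$ be the set where $w'$ exists and equals $(b-\bar b)w$. On $U$,
\[
\beta+2F=-m_1+\bar m_1-\tfrac12G^2\bar b .
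\]
Let $u\in U$ and $h=x-u\in(-1,1)$. Since $|D[\bar m_1-\frac12G^2\bar b]|\le C(h^2+|h|\osc)$, Lemma \ref{exp}$(a)$ gives
\[
\frac{\mathcal R(z_x,u)}{w(u)}\le-\tfrac12\osc(x,u)^2+C\big(h^2+|h|\osc(x,u)\big)\le Ch^2 .
\]
For arbitrary $z$, formula (\ref{R}) gives
\begin{equation}
\mathcal R(z,u)\le C(1+|v|)|x-u|+C(1+g^2), \label{growth}
\end{equation}
so $\mathcal R(z_x,u)\le Ch^2$ also for $|h|\ge1$. This bound extends to $\Gamma$ because $\mathcal R(\cdot,u)$ is continuous, and affine in $v$. Finally, $D[\psi'](x,u)\ge ch^2$.
\end{proof}

\subsection{The convex functional}

With $\psi,\lambda,U$ as in Proposition \ref{energy}, define
\[
L_0(z)=\sup_{u\in U}\big\{\mathcal R(z,u)-\lambda D[\psi'](x,u)\big\},\qquad\mathcal H(z)=L_0(z)-N(z)+\lambda\psi(x).
\]
The function $\mathcal H$ is a supremum of affine functions, and it plays the role of the Fitzpatrick function. For $\xi\in\R$, let $\hat J_s$ be the functional given by
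\[
L(t,z)=e^{-\lambda t}L_0(z),\qquad\ell(s,x)=\tfrac12|x-\xi|^2 .
\]

\begin{theorem}\label{suf}
Assume $(\mathbf H)$, and let $(\mathbf C_F)$ and $(\mathbf C_G)$ hold uniformly. Then:
\begin{itemize}
\item[$(a)$] $L_0$ is continuous, $0\le L_0(z)\le C(1+v^2+g^2)$, and $L_0(z)=0$ if and only if $z\in\Gamma$;
\item[$(b)$] $\hat J_s$ is convex and continuous on $\mathbb L$ for every $s\in[0,T)$;
\item[$(c)$] equation (\ref{sde}) has a unique solution $X^\xi$ starting from $\xi$, and
\[
\E|X_t-X_t^\xi|^2\le Ce^{\lambda t}\hat J_0(X),\qquad\forall X\in\mathbb L,\ \forall t\in[0,T].
\]
\end{itemize}
In particular, (\ref{sde}) admits a convex variational principle.
\end{theorem}

\begin{proof}
$(a)$ The upper bound follows from (\ref{growth}) and $D[\psi']\ge c|x-u|^2$. Thus $\mathcal H$ is finite and convex, and $L_0$ is continuous. Letting $u\to x$ in (\ref{R}) gives $L_0(z)\ge\frac12w(x)|g-G(x)|^2$. By (\ref{bm}), $L_0=0$ on $\Gamma$.

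Conversely, let $L_0(z)=0$, so that $g=G(x)$. Fix a sign, take $u=x\pm r\in U$ with $r\downarrow0$, and put $Q(r)=(w(x\pm r)-w(x))/r$. Dividing $\mathcal R-\lambda D[\psi']\le0$ by $r$ and dropping the square, we obtain
\[
\mp w(x)\big(v-F(x\pm)\big)+\tfrac12G(x)^2\,rQ'(r)\le o(1).
\]
The function $Q$ is bounded and locally Lipschitz on $(0,\infty)$, so the essential upper limit of $rQ'(r)$ at $0$ is nonnegative. Hence $F(x+)\le v\le F(x-)$, and $z\in\Gamma$.

$(b)$ For $X\in\mathbb L$, It\^{o}'s formula for $e^{-\lambda t}\psi(X_t)$ gives
\begin{equation}
\E\int_0^te^{-\lambda r}L_0(Z_r)dr=e^{-\lambda t}\E\psi(X_t)-\psi(X_0)+\E\int_0^te^{-\lambda r}\mathcal H(Z_r)dr . \label{ito}
\end{equation}
All terms are integrable, and the stochastic integral is a martingale, because $\psi'$ has linear growth and $\E\sup_t|X_t|^2<\infty$. Since $w\le1$, the function $\frac12|x-\xi|^2-e^{-\lambda s}\psi(x)$ is convex. Thus $\hat J_s$ is a sum of convex functionals. Its continuity follows from $(a)$.

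$(c)$ Let $\hat J^t\le\hat J_0$ be the functional with the integral restricted to $[0,t]$. It is nonnegative and vanishes at any solution $Y$ starting from $\xi$. By (\ref{ito}),
\[
\tfrac12\hat J^t(X)\ge[\hat J^t]_{1/2}(X,Y)\ge e^{-\lambda t}\E[\psi]_{1/2}(X_t,Y_t)\ge ce^{-\lambda t}\E|X_t-Y_t|^2 .
\]
This computation is valid on any stochastic basis, so pathwise uniqueness holds. Under $(\mathbf H)$, a weak solution of $dX=F(X)dt+G(X)dB$ is obtained by a time change and Girsanov's theorem. Weak existence and pathwise uniqueness imply strong existence \cite{YW}.
\end{proof}

\section{Necessary conditions for a convex action}

In this section (\ref{sde}) admits a convex variational principle, with arbitrary $L$ and $\ell$ as in Definition \ref{def}. We first extract a convex energy $\psi$ from the action. We then use the noise to show that $\psi''$ is positive and Lipschitz, and finally read off the two conditions.

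\subsection{The energy hidden in a convex action}

Let $\mathbb L_M$ be the closed convex subset of $\mathbb L$ on which $|v|,|g|\le M$. It contains all solutions. For $s\in(0,T)$ and $x,h\in\R$, define
\[
V(s,x,h)=\sup\Big\{2I_s\Big(\frac{X^++X^-}2\Big)-I_s(X^+)-I_s(X^-)\Big\},
\]
where $X^\pm\in\mathbb L_M$, $X_0^\pm=x\pm h$ and $I_s(X^\pm)<\infty$. The function $V$ is even in $h$, and
\begin{equation}
0\le V(s,x,h)\le\delta_h^2\ell(s,\cdot)(x). \label{V}
\end{equation}
The first inequality is obtained by taking two solutions, and the second is the convexity of $\hat J_s$. In particular $\ell(s,\cdot)$ is midpoint convex and locally bounded. It is therefore convex, and Lipschitz on bounded sets, locally uniformly in $s$.

\begin{lemma}\label{dpp}
$V$ is universally measurable. Let $0<s<s+\tau<T$, and let $X^\pm=\bar X\pm H\in\mathbb L_M$ satisfy $I_s^\tau(X^\pm)<\infty$. Then
\[
\E V(s+\tau,\bar X_\tau,H_\tau)+2I_s^\tau(\bar X)\le V(s,\bar X_0,H_0)+I_s^\tau(X^+)+I_s^\tau(X^-).
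\]
\end{lemma}

\begin{proof}
We use the following selection theorem \cite[Propositions 7.47 and 7.50]{BS}. Let $\Phi$ be a real Borel function on a Borel subset of a product of two Polish spaces. Suppose that the sections over the first factor are nonempty and that $\Phi$ has a finite supremum on each. Then this supremum is universally measurable and, for each $\eta>0$, it is attained up to $\eta$ by a universally measurable selector.

The map $(s,X)\mapsto I_s(X)$ is Borel. Indeed, it is continuous for bounded continuous integrands, and the general case follows by the monotone class theorem. Define $V_n$ as $V$, with the constraint $I_s(X^\pm)\le n$. Solutions satisfy this constraint, so the selection theorem applies to $V_n$. Moreover $0\le V_n\uparrow V$.

Take an $\eta$-optimal selector for $V_n(s+\tau,\cdot,\cdot)$. After a change on a null set for the law of $(\bar X_\tau,H_\tau)$, it is Borel, and the selected coefficients have jointly measurable predictable versions. Follow $X^\pm$ up to time $\tau$. Afterwards use the coefficients selected at $(\bar X_\tau,H_\tau)$, driven by $B_{\tau+\cdot}-B_\tau$. The new processes belong to $\mathbb L_M$. By independence, their costs are at most $I_s^\tau(X^\pm)+n$, and
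\[
V(s,\bar X_0,H_0)\ge2I_s^\tau(\bar X)-I_s^\tau(X^+)-I_s^\tau(X^-)+\E V_n(s+\tau,\bar X_\tau,H_\tau)-\eta .
\]
Let $\eta\to0$ and $n\to\infty$.
\end{proof}

Given a Radon measure $\nu\ge0$ on $(0,T)\times\R$ and $\chi\in C_c(0,T)$, let $\psi_\chi$ be a continuous function whose second distributional derivative is $\int\chi(t)\nu(dt,\cdot)$. The gap $[\psi_\chi]_\theta$ is linear in $\chi$, and nonnegative when $\chi\ge0$.

\begin{proposition}\label{hidden}
There is such a measure $\nu$ with the following properties.
\begin{itemize}
\item[$(a)$] Let $0\le\chi\in C_c(0,T)$, $0<\tau<\min\operatorname{supp}\chi$ and $\theta\in(0,1)$. If $X,Y$ are solutions starting from $x\ne y$, then
\begin{equation}
\E[\psi_\chi]_\theta(X_\tau,Y_\tau)\le[\psi_{\chi(\cdot+\tau)}]_\theta(x,y). \label{super}
\end{equation}
\item[$(b)$] If $\nu=0$, then $F$ and $G$ are constant.
\end{itemize}
\end{proposition}

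\begin{proof}
Put $W_r(s,x)=V(s,x,r)/r^2$. For a convex function $f$ and $0<r\le1$, we have $\int_{-R}^R\delta_r^2f\le r^2f''([-R-1,R+1])$. By (\ref{V}), the family $(W_r)_{0<r\le1}$ is therefore bounded in $L^1_{loc}((0,T)\times\R)$. Introduce the average over scales
\[
\langle\,\cdot\,\rangle_n=\frac1n\int_{e^{-2n}}^{e^{-n}}(\cdot)\frac{d\varepsilon}\varepsilon .
\]
Along a subsequence, $\langle W_\varepsilon\rangle_n\,ds\,dx$ converges vaguely to a measure $\nu$. Along the same subsequence,
\begin{equation}
\langle W_{a\varepsilon}\rangle_n\,ds\,dx\longrightarrow\nu\qquad\text{for every }a>0, \label{dil}
\end{equation}
because the two ranges of scales differ by a set of logarithmic measure at most $2|\log a|$.

$(a)$ Let $X^\sigma=(1-\sigma)X+\sigma Y$ and $H=Y-X$. Since $I_s(X)=I_s(Y)=0$, convexity gives $I_s^\tau(X^\sigma)\le I_s(X^\sigma)\le[\ell(s,\cdot)]_\sigma(x,y)$. Hence
\begin{equation}
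0\le f(\sigma):=\int\chi(s+\tau)I_s^\tau(X^\sigma)ds\le C\sigma(1-\sigma). \label{f}
\end{equation}
Let $0\le\zeta\in C_c^\infty(0,1)$. For small $\varepsilon$, apply Lemma \ref{dpp} to $X^{\sigma\pm\varepsilon}$, multiply by $\varepsilon^{-2}\chi(s+\tau)\zeta(\sigma)$ and integrate:
\begin{align*}
&\E\iint\chi(s)\zeta(\sigma)\frac{V(s,X_\tau^\sigma,\varepsilon H_\tau)}{\varepsilon^2}\,ds\,d\sigma\\
&\qquad\le\iint\chi(s+\tau)\zeta(\sigma)\frac{V(s,X_0^\sigma,\varepsilon H_0)}{\varepsilon^2}\,ds\,d\sigma+\int_0^1f\,\frac{\delta_\varepsilon^2\zeta}{\varepsilon^2}\,d\sigma .
\end{align*}
Define
\[
\Psi_\chi^\zeta(a,b)=|b-a|\int_{I(a,b)}\zeta\Big(\frac{r-a}{b-a}\Big)\psi_\chi''(dr)\quad(a\ne b),\qquad\Psi_\chi^\zeta(a,a)=0 .
\]
Average the last inequality with $\langle\cdot\rangle_n$. Use (\ref{dil}) with $a=|H_0|$ on the right, and with $a=|H_\tau|$ on the left, for each sample point at which $H_\tau\ne0$. Fatou's lemma yields
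\begin{equation}
\E\Psi_\chi^\zeta(X_\tau,Y_\tau)\le\Psi_{\chi(\cdot+\tau)}^\zeta(x,y)+\int_0^1f\zeta''d\sigma . \label{zeta}
\end{equation}

For the tent function $k(\sigma)=\min\{\sigma(1-\theta),\theta(1-\sigma)\}$ we have $\Psi_\chi^k=[\psi_\chi]_\theta$. Let $\zeta_\eta$ be a mollification of $(k-\eta)^+$ at radius $\eta/2$. As $\eta\to0$, $\zeta_\eta\to k$ uniformly on $[0,1]$. The positive part of $\zeta_\eta''$ has mass at most $1$ and concentrates at the endpoints, so $\limsup\int f\zeta_\eta''\le0$ by (\ref{f}). A second application of Fatou's lemma gives (\ref{super}).

$(b)$ Take $\chi\not\equiv0$. If $\nu=0$, then (\ref{zeta}) says that $f''\ge0$ in the sense of distributions. By (\ref{f}), $f=0$ a.e. Thus, for a.e.\ $\sigma$, the process $X^\sigma$ is a solution on $[0,\tau]$. Choose $x,y$ among the continuity points of $F$ and let $t\downarrow0$. Since $\Gamma$ is closed, it contains the segment from $z_x$ to $z_y$. Hence $F$ and $G$ are affine. Being bounded, they are constant.
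\end{proof}

\subsection{Positivity and regularity of the energy}

For a convex function $\psi$, let $\mathcal E$ be the set of continuity points of $F$ at which $\psi$ has a second-order Taylor expansion. This set has full measure. On $\mathcal E$, we take $w$ to be the second derivative in that expansion.

\begin{proposition}\label{chord}
Suppose that $\nu\ne0$. For every sufficiently large $R$ there are a convex function $\psi\in W^{2,\infty}_{loc}(\R)$ and a constant $K$ such that $1\le w\le K$ on $\mathcal E\cap[-R,R]$ and
\begin{equation}
[N]_\theta(z_x,z_y)\le K\theta(1-\theta)|x-y|^2 \label{ch}
\end{equation}
whenever $\theta\in(0,1)$ and $x$, $y$, $(1-\theta)x+\theta y$ belong to $\mathcal E\cap[-R,R]$.
\end{proposition}

\begin{proof}
In Steps 1--3 we take $\psi=\psi_\chi$ with an arbitrary $0\le\chi\in C_c^1(0,T)$.

\emph{Step 1: differentiation in time.} Let $\tilde\psi$ agree with $\psi$ on a bounded open interval containing $x$ and $y$, and extend it by tangent lines outside. Then $\tilde\psi$ is convex and Lipschitz, and $[\tilde\psi]_\theta\le[\psi]_\theta$. By (\ref{super}),
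\begin{equation}
\limsup_{\tau\downarrow0}\frac{\E[\tilde\psi]_\theta(X_\tau,Y_\tau)-[\tilde\psi]_\theta(x,y)}\tau\le[\psi_{\chi'}]_\theta(x,y). \label{der}
\end{equation}
Let $P\in\mathbb L_M$ start from $a\in\mathcal E\cap I(x,y)$. The second-order Taylor remainder of $\tilde\psi$ at $a$ is $o(r^2)$, and it is bounded by $Cr^2$ for all $r$. The variables $(P_\tau-a)/\sqrt\tau$ are bounded in $L^4$. Hence $\tau^{-1}(\E\tilde\psi(P_\tau)-\tilde\psi(a))$ is bounded. It tends to $N(a,v_0,g_0)$ if the coefficients of $P$ converge a.s.\ to $(v_0,g_0)$ as $t\downarrow0$. Applying this to $X$, $Y$ and $X^\theta$, we get
\begin{equation}
[N]_\theta(z_x,z_y)\le[\psi_{\chi'}]_\theta(x,y)\qquad\text{if }x,\ y,\ (1-\theta)x+\theta y\in\mathcal E. \label{ch0}
\end{equation}

\emph{Step 2: $\psi''$ is absolutely continuous.} Otherwise the differentiation theorem for measures gives a point $y$ with $\psi''([y-r,y+r])/r\to\infty$ as $r\downarrow0$. Then $\delta_r^2\psi(y)/r^2\to\infty$. Choose $x\ne y$ with $x,(x+y)/2\in\mathcal E$.

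The variable $(Y_\tau-y)/\sqrt\tau$ converges in law to a nondegenerate centered Gaussian variable. For small $\tau$, each of the events $\pm(Y_\tau-y)\ge\sqrt\tau$ thus has probability at least $c$. Subtracting a supporting line of $\tilde\psi$ at $y$, we find
\[
\E\tilde\psi(Y_\tau)-\tilde\psi(y)\ge c\,\delta^2_{\sqrt\tau}\psi(y)-C\tau .
\]
The corresponding increments for $X$ and $X^{1/2}$ are $O(\tau)$ by Step 1. This contradicts (\ref{der}) with $\theta=1/2$.

\emph{Step 3: upper bounds.} Let $x,x\pm h\in\mathcal E$ with $h>0$, and let the indices $\pm$ denote values at $x\pm h$. By Step 2,
\begin{equation}
\begin{split}
2[N]_{1/2}(z_{x-h},z_{x+h})={}&\tfrac12\big(w_+G_+^2+w_-G_-^2\big)-w(x)\Big(\frac{G_++G_-}2\Big)^2\\
&+F_+\int_x^{x+h}w-F_-\int_{x-h}^xw .
\end{split}\label{mid}
\end{equation}
Hence (\ref{ch0}) and $(\mathbf H)$ give
\begin{equation}
w_++w_-\le2M^4w(x)+2M^3\int_{x-h}^{x+h}w+2M^2\delta_h^2\psi_{\chi'}(x). \label{har}
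\end{equation}
For fixed $x$, the right-hand side is locally bounded in $h$. Thus $\psi_\chi\in W^{2,\infty}_{loc}$ for every $0\le\chi\in C_c^1(0,T)$. Since $\chi'$ is dominated by a function of this class, (\ref{ch0}) implies (\ref{ch}).

\emph{Step 4: lower bound.} Choose $0<t_1<t_2<t_3<T$, and $R$ large, such that $\nu([t_2,t_3]\times[-R,R])>0$. Let $0\le\chi_0\in C_c^1(0,T)$ equal $1$ on $[t_1,t_3]$ and be nonincreasing afterwards. Fix $\chi_1\in C_c^1(0,T)$ with $\chi_1\ge|\chi_0'|$. For $\kappa\ge1$, take
\[
\chi(t)=e^{\kappa(t-t_1)}\chi_0(t),\qquad\text{so that}\qquad\chi'\le\kappa\chi+\chi_1 .
\]
Let $\psi=\psi_\chi$, $x\in\mathcal E\cap[-R,R]$ and $\phi(h)=\delta_h^2\psi(x)$. Then $\phi(0)=\phi'(0)=0$, and (\ref{har}) gives
\[
\phi''\le C\big(w(x)+1+\phi'+\kappa\phi\big)\qquad\text{a.e.\ on }(0,2R),
\]
with $C$ independent of $\kappa$ and $x$. Gronwall's lemma, applied to $w(x)+1+\phi'+\sqrt\kappa\,\phi$, yields
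\[
(w(x)+1)e^{C\sqrt\kappa}\ge\phi'(2R)\ge\int_{-R}^Rw\ge ce^{\kappa(t_2-t_1)} .
\]
For large $\kappa$, it follows that $w\ge1$ on $\mathcal E\cap[-R,R]$.
\end{proof}

\begin{proposition}\label{reg}
Let $R\ge4$ and $\psi$ be as in Proposition \ref{chord}. Then $\psi\in C^2(-R+2,R-2)$, the function $w$ is Lipschitz on this interval, and $G\in H^1(-R+3,R-3)$.
\end{proposition}

\begin{proof}
The constants in this proof depend only on $K,M,R$. Fix $h\in(0,1)$. The set $\mathcal E_h=\{x:x+h\mathbb Z\subset\mathcal E\}$ has full measure. For $0<r\le R-1$, put
\[
\rho=\frac1w,\qquad p(x)=\frac{\rho(x+h)-\rho(x)}h,\qquad S(r)=\sup_{x\in\mathcal E_h,\ |x|\le r}|p(x)|\le\frac1h .
\]

\emph{Step 1: a discrete inequality.} Let $x_j=x_0+jh\in\mathcal E_h$, with $x_0,\dots,x_n\in[-r,r]$. An index $j$ denotes the value of a function at $x_j$. We also set
\begin{gather*}
a_j=\frac1h\int_{x_j}^{x_{j+1}}w,\qquad d_j=w_{j+1}G_{j+1}-w_{j-1}G_{j-1},\\
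c_j=\frac{4\rho_j(\rho_{j+1}+\rho_{j-1})}{(G_{j+1}+G_{j-1})^2}.
\end{gather*}
The numbers $a_j$ and $c_j$ lie between two positive constants. Insert into (\ref{mid}) the identity
\[
w_+G_+^2+w_-G_-^2=\frac{(G_++G_-)^2}{\rho_++\rho_-}+\frac{(w_+G_+-w_-G_-)^2}{w_++w_-}.
\]
For $1\le j\le n$, inequality (\ref{ch}) becomes
\[
-\frac h{c_j}(p_j-p_{j-1})+\frac{d_j^2}{2(w_{j+1}+w_{j-1})}+h(F_{j+1}a_j-F_{j-1}a_{j-1})\le2Kh^2 .
\]
Multiply by $c_j/h$, sum over $j$ and collect the terms containing each $F_i$. There are at most four boundary terms, and they are bounded. Thus
\begin{equation}
p_n-p_0\ge\frac ch\sum_{j=1}^nd_j^2-M\sum_{i=2}^{n-1}|c_{i-1}a_{i-1}-c_{i+1}a_i|-C . \label{sum}
\end{equation}
By the definition of $S$, both $|\rho_{i+1}-\rho_i|$ and $|a_i-a_{i-1}|$ are at most $ChS(r)$. Also
\begin{equation}
|G_{j+1}-G_{j-1}|=|\rho_{j+1}d_j+(\rho_{j+1}-\rho_{j-1})w_{j-1}G_{j-1}|\le|d_j|+ChS(r). \label{dG}
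\end{equation}
Consequently
\[
|c_{i-1}a_{i-1}-c_{i+1}a_i|\le C\big(hS(r)+|d_{i-1}|+|d_{i+1}|\big).
\]
The terms $|d_j|$ are absorbed in (\ref{sum}) by Young's inequality, at the cost of $Cnh\le C$. We obtain
\begin{equation}
p_n-p_0\ge\frac ch\sum_{j=1}^nd_j^2-C\big(1+nhS(r)\big). \label{disc}
\end{equation}

\emph{Step 2: the Lipschitz bound.} We claim that
\begin{equation}
S(r)\le\frac C\delta+C\delta S(r+\delta)\qquad\text{if }0<\delta\le1,\quad r+\delta\le R-1. \label{S}
\end{equation}
If $\delta<h$, this follows from $S\le1/h$. Otherwise let $k=\lfloor\delta/h\rfloor$, so that $\delta/2\le kh\le\delta$. For $x\in\mathcal E_h\cap[-r,r]$ and $0\le n<k$, inequality (\ref{disc}) gives
\[
p(x-nh)-C\big(1+\delta S(r+\delta)\big)\le p(x)\le p(x+nh)+C\big(1+\delta S(r+\delta)\big).
\]
Average over $n$. The averages of $p(x\pm nh)$ telescope and have modulus at most $1/(kh)$. This proves (\ref{S}).

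The number $A=\sup_{0<r<R-1}(R-1-r)S(r)$ is finite. Taking $\delta=\eta(R-1-r)$ in (\ref{S}), with $0<\eta\le1/R$, gives $A\le C/\eta+C\eta A$. A small fixed $\eta$ yields $S(R-2)\le A\le C$, independently of $h$. Hence $\rho$, and with it $w$, has a Lipschitz representative on $(-R+2,R-2)$.

\emph{Step 3: the $H^1$ bound.} With $r=R-2$, inequalities (\ref{disc}) and (\ref{dG}) now give $\sum_{j=1}^n|G_{j+1}-G_{j-1}|^2\le Ch$. Take $n$ maximal and integrate over $x_0\in(-r,-r+h)$:
\[
\int_{-R+3}^{R-3}|G(x+h)-G(x-h)|^2dx\le Ch^2 .
\]
The difference quotient criterion gives $G\in H^1(-R+3,R-3)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{nec}
Assume $(\mathbf H)$. If (\ref{sde}) admits a convex variational principle on one interval $[0,T]$, then $(\mathbf C_F)$ and $(\mathbf C_G)$ hold.
\end{theorem}

\begin{proof}
Constant coefficients satisfy both conditions, so by Proposition \ref{hidden} we may suppose that $\nu\ne0$. Proposition \ref{reg} applies for all large $R$, which gives $(\mathbf C_G)$.

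Fix such an $R$. Let $U_R$ be the set of points of $(-R+2,R-2)$ at which $F$ is continuous and $w$ is differentiable, and let $x,u\in U_R$ with $|x-u|<1$. Write (\ref{ch}) for the pair $(u,x)$, divide by $\theta$ and let $\theta\downarrow0$ along admissible values. This gives
\[
\mathcal R(z_x,u)\le K|x-u|^2 .
\]
By Lemma \ref{exp} and Young's inequality, there is a constant $C_R$ such that
\[
\mathcal T(x,u)+D[\beta+2F](x,u)\le C_R|x-u|^2+D[q](x,u).
\]
In other words, $\mathcal T(x,u)\le D[m_R](x,u)$ with
\[
m_R(s)=2C_Rs+q(s)-\beta(s)-2F(s).
\]
Exchange $x$ and $u$ and add the two inequalities. Since $\mathcal T$ is antisymmetric,
\[
0\le D[m_R](x,u)+D[m_R](u,x)=(x-u)\big(m_R(x)-m_R(u)\big).
\]
Thus $m_R$ agrees a.e.\ with a bounded nondecreasing function.

For each $k\in\mathbb Z$, choose a large $R>|k|+3$ and let $\mu_k$ be the restriction of $dm_R$ to $[k-1,k+1]$. Let $m$ be a right-continuous distribution function of the locally finite measure $\sum_k\mu_k$. By (\ref{Dm}), $\mathcal T\le D[m]$ for a.e.\ pair with $|x-u|<1$. By right-continuity this holds for every such pair.
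\end{proof}

\section{The exact range of the method}

\subsection{Periodic coefficients}

\begin{theorem}\label{per}
Assume $(\mathbf H)$, and let $F$ and $G$ be periodic. The following are equivalent:
\begin{itemize}
\item[$(a)$] equation (\ref{sde}) admits a convex variational principle;
\item[$(b)$] it has a solution from every point, and a continuous Lagrangian for which $I_0$ is convex on $\{X\in\mathbb L:X_0=\xi\}$ for every $\xi\in\R$;
\item[$(c)$] conditions $(\mathbf C_F)$ and $(\mathbf C_G)$ hold.
\end{itemize}
\end{theorem}

\begin{proof}
Remark \ref{fixed} gives $(b)\Rightarrow(a)$, and Theorem \ref{nec} gives $(a)\Rightarrow(c)$. Assume $(c)$. By periodicity, $(\mathbf C_G)$ holds uniformly. If $F$ has period $P$, replace $dm$ by the sum of the translates, by multiples of $P$, of its restriction to $[0,P+1]$. By (\ref{Dm}) and right-continuity, $(\mathbf C_F)$ then holds uniformly. Theorem \ref{suf} gives $(b)$.
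\end{proof}

\subsection{Examples}

We first compare $(\mathbf C_F)$ with familiar classes of functions.

\begin{proposition}\label{classes}
Let $F$ satisfy $(\mathbf H)$-$(i)$.
\begin{itemize}
\item[$(a)$] Condition $(\mathbf C_F)$ holds uniformly in each of the following cases, and hence for sums of such functions:
\begin{itemize}
\item[$(i)$] $(x-u)(F(x)-F(u))\le C|x-u|^2$ for all $x,u$;
\item[$(ii)$] $F$ belongs to the Zygmund class, that is, $F$ is continuous and $|\delta_h^2F|\le C|h|$;
\item[$(iii)$] $F\in W^{1,p}_{loc}$ and $\sup_a\int_a^{a+1}|F'|^p<\infty$ for some $p>1$.
\end{itemize}
\item[$(b)$] Condition $(\mathbf C_F)$ implies that $F(x+)\le F(x-)$ for all $x$, and that
\[
\int_{-R}^R|\delta_h^2F(x)|dx\le C_Rh\qquad\text{for all }R>0,\ 0<h<1/2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ In case $(i)$, take $m(s)=2Cs-2F(s)$ and use (\ref{TD}). In case $(ii)$,
\[
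\mathcal T(x+h,x-h)=2h\,\delta_h^2F(x)-2\int_0^h\delta_r^2F(x)dr=O(h^2),
\]
so a linear $m$ suffices. In case $(iii)$, $|\mathcal T(x,u)|\le|x-u|\int_{I(x,u)}|F'|$. As in Lemma \ref{exp}$(b)$, we can take $m'=2\mathcal MF'$.

$(b)$ As $u\uparrow x$, we have $\mathcal T(x,u)/(x-u)\to F(x)-F(x-)$, whereas $D[m](x,u)/(x-u)\to0$. This proves the first assertion. By antisymmetry, $|\mathcal T(x,u)|\le|x-u|\,|m(x)-m(u)|$. Since
\[
h\,\delta_h^2F(x)=\mathcal T(x+h,x-h)-\mathcal T(x+h,x)-\mathcal T(x,x-h),
\]
we get $|\delta_h^2F(x)|\le3(m(x+h)-m(x-h))$. Integrate in $x$.
\end{proof}

\begin{corollary}\label{ex}
\begin{itemize}
\item[$(a)$] With the coefficients (\ref{lac}), the equation admits a convex variational principle if and only if $(4^na_n)\in\ell^\infty$ and $(4^nb_n)\in\ell^2$. It satisfies (\ref{mon}) for some $C$ if and only if both sequences are in $\ell^1$.
\item[$(b)$] The equation $dX=a\sgn(X)dt+dB$ admits a convex variational principle if and only if $a\le0$.
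\item[$(c)$] For $\alpha>0$, the equation $dX=(1+\min\{|X|^\alpha,1\})dB$ admits a convex variational principle if and only if $\alpha>1/2$.
\item[$(d)$] Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varpi(h)/h\to\infty$ as $h\downarrow0$. There is a periodic function $f$, with $|f|\le1/2$ and $|f(x+h)-f(x)|\le\varpi(h)$ for all $x$ and $h>0$, such that both
\[
dX=f(X)dt+dB\qquad\text{and}\qquad dX=(1+f(X))dB
\]
have a unique solution from every point, but neither has a convex action.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ By Parseval's identity, $(\mathbf C_G)$ is equivalent to $(4^nb_n)\in\ell^2$. If $(4^na_n)$ is bounded, then
\[
|\delta_h^2F|\le\sum_n|a_n|\min\{4,16^nh^2\}\le C|h|,
\]
and $(\mathbf C_F)$ holds. Conversely, for $h=\pi4^{-n}$ the coefficient of $\cos(4^nx)$ in $\delta_h^2F$ is $-4a_n$. Under $(\mathbf C_F)$, Proposition \ref{classes}$(b)$ therefore gives $|a_n|\le C4^{-n}$. Now apply Theorem \ref{per}.

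The last assertion follows from Sidon's classical argument. Under (\ref{mon}), the distribution $F'$ is bounded above. Testing it against the nonnegative Riesz products $\prod_{n\le k}(1-\sgn(a_n)\sin4^nx)$, which have mean $1$, gives $\sum4^n|a_n|<\infty$. Thus $F$ is Lipschitz. By (\ref{mon}), so is $G$, and the same test gives $\sum4^n|b_n|<\infty$. The converse is immediate.

Parts $(b)$ and $(c)$ follow from Theorems \ref{suf} and \ref{nec} and Proposition \ref{classes}.

$(d)$ We may assume that $\varpi(h)\le\sqrt h$. Choose $1\le n_1<n_2<\cdots$ such that $\varpi(h)/h\ge j2^j$ for $h\le2\cdot4^{-n_j}$, and put
\[
f(x)=\sum_{j\ge1}j4^{-n_j}\cos(4^{n_j}x).
\]
Then $|f|\le4/9$. The increment of the $j$-th term is at most $j\min\{h,2\cdot4^{-n_j}\}\le2^{-j}\varpi(h)$. Both equations are well posed by the results of \cite{Z,YW} recalled in Section 1. By $(a)$, neither has a convex action.
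\end{proof}

For $a_n=4^{-n}$, the drift in $(a)$ is a Weierstrass function, which is nowhere differentiable (Hardy \cite{H}). It satisfies (\ref{mon}) on no interval, and yet with $G=1$ the equation has a continuous convex action. By $(d)$, however, no modulus of continuity with $\varpi(h)/h\to\infty$ guarantees a convex action, whether it is imposed on the drift or on the diffusion coefficient.

\begin{remark}
The counterexamples persist in $\R^d$, with uniformly elliptic noise, for actions with the quadratic initial penalty used in \cite{RR}. Add $d-1$ independent Ornstein--Uhlenbeck components, restrict the action to processes whose added components solve their equations, and integrate over the initial values of these components with respect to the invariant law. A convex action for the system would then give one for the scalar equation. We do not claim a characterization for general systems.
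\end{remark}

\begin{thebibliography}{99}

\bibitem{BR} V. Barbu, M. R\"{o}ckner, Variational solutions to nonlinear stochastic differential equations in Hilbert spaces, arXiv:1802.07533.

\bibitem{BS} D. P. Bertsekas, S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BG} S. Boroushaki, N. Ghoussoub, A self-dual variational approach to stochastic partial differential equations, \emph{J. Funct. Anal.} 276 (2019); arXiv:1710.01414.

\bibitem{B} L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), 200--217.

\bibitem{BE} H. Br\'{e}zis, I. Ekeland, Un principe variationnel associ\'{e} \`{a} certaines \'{e}quations paraboliques. Le cas ind\'{e}pendant du temps, \emph{C. R. Acad. Sci. Paris} 282 (1976), 971--974.

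\bibitem{CD} G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008), 15--46.

\bibitem{D} B. Dacorogna, Convexity of certain integrals of the calculus of variations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 107 (1987), 15--26.

\bibitem{F} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{GM} I. Gy\"{o}ngy, T. Mart\'{\i}nez, Solutions of stochastic partial differential equations as extremals of convex functionals, \emph{Acta Math. Hungar.} 109 (2005), 127--145.

\bibitem{H} G. H. Hardy, Weierstrass's non-differentiable function, \emph{Trans. Amer. Math. Soc.} 17 (1916), 301--325.

\bibitem{K} N. V. Krylov, Extremal properties of solutions of stochastic equations, \emph{Theory Probab. Appl.} 29 (1985).

\bibitem{N} B. Nayroles, Deux th\'{e}or\`{e}mes de minimum pour certains syst\`{e}mes dissipatifs, \emph{C. R. Acad. Sci. Paris} 282 (1976), 1035--1038.

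\bibitem{RR} A. R\u{a}\c{s}canu, E. Rotenstein, The Fitzpatrick function -- a bridge between convex analysis and multivalued stochastic differential equations, \emph{J. Convex Anal.} 18 (2011), 105--138; arXiv:0809.4447.

\bibitem{SS} L. Scarpa, U. Stefanelli, Stochastic PDEs via convex minimization, \emph{Comm. Partial Differential Equations} 46 (2021), 66--97.

\bibitem{TRRB} B. Tzen, A. Raj, M. Raginsky, F. Bach, Variational principles for mirror descent and mirror Langevin dynamics, \emph{IEEE Control Syst. Lett.} 7 (2023).

\bibitem{W} J. C. Willems, Dissipative dynamical systems. Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

\bibitem{YW} T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.

\bibitem{Z} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

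\end{thebibliography}

\end{document}
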